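# Causal Discovery for Linear Mixed Data with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear non-Gaussian causal models for continuous data remain largely identifiable when some variables are hidden. The proofs rest on overcomplete independent component analysis, which does not apply once variables are generated by thresholds. In this paper, we give an identifiability theory with hidden variables for the Linear Mixed causal model (LiM) of Zeng et al. (2022). Any number of continuous and binary variables may be hidden, anywhere in the graph, provided that each has two continuous children. The error distributions are unknown, subject to a condition on their characteristic functions. Laplace, uniform and gamma errors satisfy it, as do Student $t$ and logistic errors whose effects on the binary variables are moderate. For generic coefficients, we determine exactly when two such models have the same observed distribution. That distribution identifies the number and types of the hidden variables, all error distributions, and the reduced-form equations of all observed continuous variables and of all binary variables with a continuous parent. Two observed continuous variables suffice, and no instruments, pure children or faithfulness are needed. Counterexamples show that neither the graphical nor the distributional hypothesis can be dropped.

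**Keywords:** causal discovery, mixed data, hidden variables, identifiability, characteristic functions

## 1. Introduction

Conditional independences determine a causal graph only up to an equivalence class (Spirtes et al., 2000). For continuous data, linearity and non-Gaussian errors determine the graph itself (Shimizu et al., 2006), and much of this survives when variables are hidden. The observations are then a linear mixture of independent errors, whose mixing matrix is identified by overcomplete Independent Component Analysis (ICA) (Eriksson and Koivunen, 2004). This fact supports results on causal effects and ancestral relations (Hoyer et al., 2008; Salehkaleybar et al., 2020), on latent structure (Adams et al., 2021), and on distributional equivalence (Dai et al., 2026).

Many data sets, however, also contain binary variables. Building on Li and Shimizu (2018) and Wei et al. (2018), Zeng et al. (2022) studied the LiM, which combines linear non-Gaussian equations with logistic ones. They gave identifiability conditions for fully observed systems, and listed hidden variables as their first open question. Later work treats nonlinear mechanisms (Yao et al., 2025), more general conditional distributions (Maeda et al., 2025), and ordinal and exponential-family variables (Mishra and Mitra, 2026). It continues to exclude hidden confounders.

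The results we know that admit both hidden and discrete variables use additional structure. Wang et al. (2024) need instruments. Kong et al. (2022) assume a known graph with a Gaussian confounder. Kivva et al. (2021) recover discrete hidden variables in a measurement model, given an oracle for the mixture components. Zeng et al. (2026) orient an unconfounded latent pair with a non-injective mechanism and small noise. None of these gives a counterpart of overcomplete ICA for mixed data. The obstacle is that a binary variable is a nonlinear function of errors that also enter the continuous variables, so the data are not a mixture of independent sources.

Our starting point is Condition 1 of Zeng et al. (2022), which we call their *tail condition*. It requires the ratio of an error density to its shift to have a finite non-zero limit at infinity. We impose a similar requirement on the characteristic function. Weighting the data by a rapidly oscillating exponential then acts as if the errors had been fixed at particular values. By choosing the direction of oscillation, we can fix all errors except one, although none is observed. This exposes the binary mechanisms without confounding.

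The argument has several precedents. Exponential weights preserve independence, a fact used in ICA by Yeredor (2000) and Goyal et al. (2014). Identification through limits (Chamberlain, 1986) and through irregular points of a distribution (Caetano, 2015; Barin-Pacela et al., 2024) are also established ideas. Our condition, however, allows real-analytic densities.

Our contributions are as follows.

(i) We characterize observational equivalence for LiMs with arbitrarily many hidden continuous and binary variables (Theorem 7). We deduce the identifiability of interventions on binary variables, of ancestral relations and, under a graphical condition, of the whole model (Corollary 8).

(ii) We show that the effect of an observed binary variable on the continuous ones, along paths through continuous variables, is identifiable with no restriction on the hidden structure (Theorem 4).

(iii) We give a consistent estimator, and counterexamples showing why the two main hypotheses are needed.

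## 2. Preliminaries and Model Definition

Consider finitely many variables $x_u$, each continuous or binary and each observed or hidden. At least one continuous variable is observed. We make the assumptions of the LiM on the full system.

**A1.** The variables form a Directed Acyclic Graph (DAG), whose edges are the non-zero coefficients below.

**A2.** Each continuous variable satisfies
$$x_k=c_k+\sum_{u\in\mathrm{pa}(k)}b_{ku}x_u+S_k,\tag{1}$$
where the error $S_k$ has a density.

**A3.** Each binary variable satisfies
$$x_j=\mathbf 1\Big\{c_j+\sum_{u\in\mathrm{pa}(j)}b_{ju}x_u+\varepsilon_j>0\Big\},\tag{2}$$
where $\varepsilon_j$ is standard logistic. All $S_k$ and $\varepsilon_j$ are mutually independent.

**Definition 1 (Latent LiM)** *A model satisfying A1–A3 is called a latent LiM.*

Let $X\in\mathbb R^n$ collect the observed continuous variables. Let $D$ and $H$ collect the observed and hidden binary variables, and put $Y=(D,H)$. Let $S\in\mathbb R^m$ collect the errors of all continuous variables, observed or hidden. From now on, "error" means a coordinate of $S$.

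Eliminating the continuous variables from the right sides of (1) and (2) gives the *reduced form*
$$X=\mu+AS+GY,\qquad Y_j=\mathbf 1\{\eta_j(S,Y)+\varepsilon_j>0\},\qquad \eta_j(s,y)=\kappa_j+W_js+\Gamma_jy.\tag{3}$$
Here $W_j$ and $\Gamma_j$ are rows. We write $A_k$ for the $k$-th column of $A$, and split $G=(G_D,G_H)$.

Call a directed path *linear* if its interior vertices are continuous. A continuous variable also has the empty path to itself. Each entry of
$$K=\begin{pmatrix}A&G\\ W&\Gamma\end{pmatrix}$$
is the sum of the products of coefficients along the linear paths from the column's variable to the row's variable. We call the columns of $A$ and $G_H$ the *footprints* of the model. They are the directions in which the errors and the hidden binary variables move $X$.

The index $\eta_j$ involves only those $y_l$ that are ancestors of $j$. Hence, with $\sigma(z)=1/(1+e^{-z})$,
$$p_y(s):=P(Y=y\mid S=s)=\prod_j\sigma\big((2y_j-1)\eta_j(s,y)\big).\tag{4}$$

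Let $J_0$ be the set of binary variables with no continuous parent. We have $j\in J_0$ if and only if $W_j=0$, because the last continuous parent $k$ of $j$ in a causal order has $W_{jk}=b_{jk}$. Let $R(y)$ be the product of the factors of (4) with $j\in J_0$.

A *trivial change* of the reduced form is any combination of the following operations, with the parameters adjusted accordingly:

- permuting the errors, or replacing an error by an invertible affine function of itself;
- permuting the hidden binary variables, or replacing some $H_j$ by $1-H_j$.

No observation can detect a trivial change.

## 3. Identifiability Conditions of the Latent LiM

We first state the condition on the errors and derive the limit on which both identifiability theorems rest.

### 3.1. Freezing the errors

Let $\varphi_k$ be the characteristic function of $S_k$.

**Condition 1** *(a) For each $k$ and all large $t>0$,*
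$$\varphi_k(t)=L_k(t)\big(T_k(t)+r_k(t)\big),\qquad T_k(t)=\sum_{\xi\in\Xi_k}\alpha_{k,\xi}e^{it\xi}.\tag{5}$$
*Here $\Xi_k\subset\mathbb R$ is finite and non-empty, and the complex numbers $\alpha_{k,\xi}$ are non-zero. The functions $L_k$ and $r_k$ are continuously differentiable, $L_k$ does not vanish, and for some $\rho_k\in[0,\infty)$,*
$$L_k'(t)/L_k(t)\to-\rho_k,\qquad r_k(t)\to0,\qquad r_k'(t)\to0\qquad(t\to\infty).$$

*(b) For every binary variable $j$, $\ \sum_k|W_{jk}|\rho_k<\pi$.*

We call the points of $\Xi_k$ *anchors*. Part (a) holds with a single anchor whenever $\varphi_k'(t)/\varphi_k(t)$ has a finite limit. The usual formulas for characteristic functions give the following examples.

- Part (a) holds with $\rho_k=0$ for Laplace, uniform, exponential and gamma laws, which are the four named by Zeng et al. (2022). It also holds with $\rho_k=0$ for finite Laplace mixtures, inverse Gaussian laws and stable laws of index below one. For such errors, (b) is automatic.
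- Part (a) holds with $\rho_k>0$ for Cauchy, Student $t$, logistic and hyperbolic secant laws. Part (b) then bounds their effects on binary variables.
- Part (a) fails for every law with a Gaussian convolution factor.

Condition 1 is invariant under trivial changes. The number $\rho_k=-\limsup_{t\to\infty}t^{-1}\log|\varphi_k(t)|$ depends only on the law of $S_k$.

We use the Fourier transform $\hat g(u)=\int e^{iu\cdot x}g(x)\,dx$, and likewise for measures. Let $\mathcal H_a$ be the set of functions that are continuous and bounded by one on the strip $|\mathrm{Im}\,z|\le a$ and holomorphic inside it.

**Lemma 2** *Let a single error $S$ satisfy Condition 1(a), with the index $k$ dropped, and let $a>\rho$. As $t\to+\infty$,*
$$\sup_{f\in\mathcal H_a}\Big|\frac{\mathbb E[e^{itS}f(S)]}{L(t)}-\sum_{\xi\in\Xi}\alpha_\xi e^{it\xi}f(\xi+i\rho)\Big|\to0.\tag{6}$$

**Proof** Put $\psi(z)=1/(2a\cosh(\pi z/2a))$, so that $\hat\psi(u)=1/\cosh(au)$. The residue theorem, applied to $f(w)/\sinh(\pi(w-z)/2a)$ on the strip, gives
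$$f(z)=\int_{\mathbb R}\psi(z-x)\,\frac{f(x+ia)+f(x-ia)}2\,dx,\qquad|\mathrm{Im}\,z|<a.$$
The supremum in (6) is therefore at most $\|g_t\|_1$, where
$$g_t(x)=\frac{\mathbb E[e^{itS}\psi(S-x)]}{L(t)}-\sum_\xi\alpha_\xi e^{it\xi}\psi(\xi+i\rho-x).$$
We bound this norm with the standard consequence of the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|g\|_1\le C\big(\|\hat g\|_2+\|\hat g'\|_2\big).\tag{7}$$

Fix $\rho_1\in(\rho,a)$. Choose $t_0$ so that (5) holds and $|L'/L|\le\rho_1$ on $[t_0,\infty)$. Let $\chi$ be smooth, equal to zero on $(-\infty,t_0]$ and equal to one on $[t_0+1,\infty)$. Then
$$\hat g_t(u)=\frac{\chi(t+u)\varphi(t+u)/L(t)-T(t+u)e^{-\rho u}}{\cosh(au)}+\varphi(t+u)\,\frac{1-\chi(t+u)}{L(t)\cosh(au)}.$$

For fixed $u$ we have $L(t+u)/L(t)\to e^{-\rho u}$. By (5), the first term and its $u$-derivative therefore tend to zero pointwise. Both are bounded by $Ce^{-(a-\rho_1)|u|}$, because $|L(t+u)/L(t)|\le e^{\rho_1|u|}$ when $t,t+u\ge t_0$. Dominated convergence and (7) show that the inverse transform of the first term tends to zero in $L^1$.

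In the second term, $\varphi(t+\cdot)$ is the transform of a measure of total variation one. The other factor vanishes for $u\ge t_0+1-t$, and $|L(t)|\ge ce^{-\rho_1t}$. That factor and its derivative thus have $L^2$ norms $O(e^{-(a-\rho_1)t})$. By (7) and Young's inequality, this contribution also tends to zero in $L^1$. ■

Now fix $v\in\mathbb R^n$. Put $\theta^v_k=\rho_k\,\mathrm{sgn}(v\cdot A_k)$, with $\mathrm{sgn}\,0=0$, and let $\nu^v=\bigotimes_k\nu^v_k$, where
$$\nu_k^v=\begin{cases}\sum_\xi\alpha_{k,\xi}\,\delta_\xi,&v\cdot A_k>0,\\ \sum_\xi\overline{\alpha_{k,\xi}}\,\delta_\xi,&v\cdot A_k<0,\\ \text{the law of }S_k,&v\cdot A_k=0.\end{cases}$$
For each value $d$ of $D$, define the *frozen law* $Q^v_d$, a complex measure on $\mathbb R^n$, by
$$\hat Q^v_d(t)=\sum_h\int e^{it\cdot(\mu+As+Gy)}\,p_y(s+i\theta^v)\,\nu^v(ds),\qquad y=(d,h).\tag{8}$$

To interpret (8), suppose that every error has one anchor and $\rho_k=0$. Up to a constant, the frozen law is then the conditional law of $(X,D)$ given that every $S_k$ with $v\cdot A_k\ne0$ equals its anchor. The next lemma relates it to the observable function
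$$\Phi_d(t)=\mathbb E\big[e^{it\cdot X}\mathbf 1\{D=d\}\big].$$

**Lemma 3** *Let a reduced form satisfy Condition 1, and fix $v$. There are non-zero numbers $L_v(\tau)$, defined for large $\tau$, and a finite set $\Omega_v\subset\mathbb R$ with the following property. If $\tau_N\to\infty$ and $e^{i\tau_N\omega}\to1$ for every $\omega\in\Omega_v$, then for all $d$ and $t$,*
$$\frac{\Phi_d(\tau_Nv+t)}{L_v(\tau_N)}\to e^{-t\cdot A\theta^v}\,\hat Q^v_d(t).\tag{9}$$

**Proof** By (3) and (4),
$$\Phi_d(\tau v+t)=\sum_he^{i(\tau v+t)\cdot(\mu+Gy)}\,\mathbb E\big[e^{i\tau v\cdot AS}f_y(S)\big],\qquad f_y(s)=e^{it\cdot As}p_y(s).$$
Choose $a_k>\rho_k$ with $\sum_k|W_{jk}|a_k<\pi$ for all $j$. The function $\sigma$ is bounded and holomorphic on every closed horizontal strip contained in $|\mathrm{Im}\,z|<\pi$. So $f_y$ is bounded and holomorphic on the product of the strips $|\mathrm{Im}\,s_k|\le a_k$.

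Apply Lemma 2 to each coordinate with $v\cdot A_k>0$. When $v\cdot A_k<0$, apply it to $\overline{f(\bar z)}$ and take complex conjugates. The coordinates can be treated one at a time. Indeed, both functionals in (6) are uniformly bounded on $\mathcal H_a$ for large $t$, and applying either preserves holomorphy in the other coordinates.

Let $L_v(\tau)$ be the product of the $L_k(\tau|v\cdot A_k|)$ over $v\cdot A_k\ne0$, conjugated where $v\cdot A_k<0$. We obtain
$$\Phi_d(\tau v+t)/L_v(\tau)=e^{-t\cdot A\theta^v}\hat Q^v_d(\tau v+t)+o(1).$$
The quantity $v\cdot(\mu+As+Gy)$ takes finitely many values as $y$ varies and $s$ ranges over the support of $\nu^v$. Let $\Omega_v$ be the set of these values. Then $\hat Q^v_d(\tau_Nv+t)\to\hat Q^v_d(t)$. ■

By Dirichlet's simultaneous approximation theorem, such a sequence $\tau_N$ exists for any finite set. When we compare two models $M$ and $\tilde M$, we use one sequence for both. Tildes mark the objects of $\tilde M$.

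### 3.2. Bivariate cases

With one continuous and one binary variable observed, the two causal directions behave differently. An edge $X\to D$ can be imitated exactly by a hidden confounder (Section 5.2). The effect $G_D$ of $D$ on $X$ along linear paths cannot. The proof works for any number of observed variables, so we state the result in that form.

**Theorem 4** *Let two latent LiMs, with arbitrary hidden variables, give the same law of $(X,D)$. Suppose that in each model:*

- *every error with a non-zero column of $W$ satisfies Condition 1(a) with $\rho_k=0$;*
- *the characteristic function of every other error vanishes on no interval.*

*Then $G_D=\tilde G_D$.*

**Proof** The errors with a zero column of $W$ are jointly independent of $Y$ and the remaining errors. Thus $\Phi_d=Z\Psi_d$. Here $\Psi_d$ belongs to the reduced form with those errors deleted, and $Z$ does not depend on $d$ and is non-zero on a dense open set. From $Z\Psi_d=\tilde Z\tilde\Psi_d$ for all $d$, and continuity, we get
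$$\Psi_d\tilde\Psi_0=\Psi_0\tilde\Psi_d.$$
Choose $v$ orthogonal to no non-zero footprint of either model. Lemma 3, applied to the two smaller reduced forms, gives an identity between finitely supported measures:
$$Q^v_d*\tilde Q^v_0=Q^v_0*\tilde Q^v_d.$$

Maximizing $v\cdot(As+G_Hh)$ in (8) fixes every coordinate of $(s,h)$ that has a non-zero footprint. The resulting point is $z+G_Dd$, where $z$ does not depend on $d$. Its mass is a product of weights $\alpha_{k,\xi}$ or their conjugates, times a positive number, because $p_y>0$ on $\mathbb R^m$. It is therefore the unique $v$-maximal atom of $Q^v_d$.

Unique maximal atoms add under convolution. Hence $z+G_Dd+\tilde z=z+\tilde z+\tilde G_Dd$ for every $d$. ■

### 3.3. From bivariate to multivariate cases

With two or more observed continuous variables, $v$ can be chosen so that exactly one error is not frozen. For this the footprints must have different directions, which is also the standard requirement in overcomplete ICA.

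**Definition 5 (Restricted latent LiM)** *A latent LiM is restricted if it satisfies Condition 1 and its footprints are non-zero and pairwise non-parallel.*

We exclude two numerical coincidences, in the true model only.

**Condition 2** *(a) No column of $W$ contains two non-zero entries with the same absolute value.*

*(b) For every $k$, all $\xi,\xi'\in\prod_l\Xi_l$ and all values $h\ne h'$ of $H$,*
$$A(\xi-\xi')+G_H(h-h')\notin\mathbb RA_k.$$

Part (b) is vacuous when no binary variable is hidden. The requirement on footprints has a graphical meaning, analogous to the two-children criterion for continuous models (Salehkaleybar et al., 2020).

**Proposition 6** *Fix a DAG and error laws satisfying Condition 1(a). If every hidden variable has at least two continuous children, observed or hidden, then for almost all coefficients the footprints are non-zero and pairwise non-parallel and Condition 2 holds. Otherwise, no model on this DAG is restricted.*

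**Proof** The footprint of a hidden variable is a linear combination of the footprints of its continuous children. This proves the last statement.

For the first statement, place tokens on any two variables that have footprints. While some token is on a hidden variable, take the earliest such token in a fixed causal order and move it to a continuous child not occupied by the other token. The vacated vertices increase in the causal order. So the tokens trace disjoint linear paths, which end at different observed continuous variables.

Give the edges of these paths coefficient one and all other edges coefficient zero. The two footprints become different coordinate vectors. One of their $2\times2$ minors is therefore a non-zero polynomial in the coefficients, and it vanishes only on a null set.

Scaling the edges from continuous variables into a binary variable $j$ scales the row $W_j$ and leaves the other rows of $W$ fixed. For $j\ne l$, the polynomials $W_{jk}\pm W_{lk}$ are thus non-zero unless both entries vanish identically. This gives Condition 2(a) almost everywhere.

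For Condition 2(b), choose $j$ with $h_j\ne h'_j$. Scaling the edges from $H_j$ to its continuous children scales its footprint, and leaves $A$ and the other columns of $G_H$ fixed. That footprint is generically not parallel to $A_k$. Hence $\big(A(\xi-\xi')+G_H(h-h')\big)\wedge A_k$ is a non-zero polynomial. There are finitely many such polynomials. ■

We can now state the main result.

**Theorem 7** *Let $M$ and $\tilde M$ be restricted latent LiMs with the same observed variables and any numbers of hidden variables. Let $M$ satisfy Condition 2. The two models give the same law of $(X,D)$ if and only if, after a trivial change of $\tilde M$, they have:*

1. *the same numbers of hidden continuous variables and of hidden binary variables;*
2. *the same law of every error $S_k$;*
3. *the same $\mu$, $A$, $G$ and $W$;*
4. *the same $\kappa_j$ and $\Gamma_j$ for every $j\notin J_0$, and the same function $R$.*

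**Proof** If 1–4 hold, then (3) and (4) give the same observed law. For the converse, assume that the observed laws agree.

Call a vector *generic* if it is orthogonal to no footprint of either model. Call it *adapted* to a footprint $f$ if, among the footprints of both models, it is orthogonal exactly to those parallel to $f$. Such vectors exist, because a real vector space is not a finite union of proper subspaces. For $n=1$, the zero vector is adapted.

We will use the following observation repeatedly.

$(*)$ *Let $w$ be generic or adapted, and let $v$ be generic or equal to $w$. Maximizing $w\cdot(As+G_Hh)$ over the pairs $(s,h)$ in (8) fixes all coordinates except at most one, namely one whose footprint is orthogonal to $w$. The map $(s,h)\mapsto As+G_Hh$ is injective in that coordinate. Since $\sigma$ has no zeros, the weight $p_y(s+i\theta^v)$ is non-zero. So no cancellation occurs in $Q^v_d$ on the maximizing set.*

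We proceed in five steps.

**i) The frozen laws agree.** Let $v$ be generic or adapted. By $(*)$, all $Q^v_d$ and $\tilde Q^v_d$ are non-zero. Apply (9) to both models at a pair $(d,t)$ with $\hat Q^v_d(t)\ne0$. This shows that $L_v(\tau_N)/\tilde L_v(\tau_N)$ converges, say to $\lambda_v$. Then for all $d$ and $t$,
$$\widehat{\tilde Q^v_d}(t)=\lambda_v\,e^{-t\cdot\Delta_v}\,\hat Q^v_d(t),\qquad\Delta_v=A\theta^v-\tilde A\tilde\theta^v,$$
and in particular $\lambda_v\ne0$.

If $v$ is generic, both transforms are trigonometric polynomials. If $\Delta_v$ were non-zero, the left side would tend to zero along every ray of direction $\Delta_v$. It would then vanish identically, a contradiction. So $\Delta_v=0$.

If $v$ is adapted, take a small generic $w$. Then $v\pm w$ are generic, and $\theta^v=(\theta^{v+w}+\theta^{v-w})/2$ in both models. Again $\Delta_v=0$. In both cases,
$$\tilde Q^v_d=\lambda_vQ^v_d\quad\text{for all }d.\tag{10}$$
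This argument uses only the reduced forms, so it remains valid after each trivial change made below.

**ii) The matrix $A$.** Let $v$ be adapted to $A_k$. Then $Q^v_d$ has no atoms, because $S_k$ has a density. If no column of $\tilde A$ were parallel to $A_k$, then $\tilde Q^v_d$ would be non-zero and finitely supported, contradicting (10). By symmetry, $A$ and $\tilde A$ have the same column directions, each occurring once. After a trivial change, $\tilde A=A$.

**iii) The anchors, $G$ and $\mu$.** Fix a generic $v$. By (10), $Q^v_d$ and $\tilde Q^v_d$ have a common support $\Sigma_d$. In terms of $M$, it is contained in the finite Minkowski sum
$$\mu+G_Dd+\sum_k\Xi_kA_k+\sum_j\{0,1\}\,G_{H,j},\tag{11}$$
where $G_{H,j}$ is the footprint of $H_j$.

Let $w$ be adapted to a footprint $f$. By $(*)$, the set of $w$-maximal points of $\Sigma_d$ is a translate of the summand whose footprint is parallel to $f$. It is a single point if there is no such summand. The same description holds for $\tilde M$.

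Taking $f=A_k$ shows that $\tilde\Xi_k$ is a translate of $\Xi_k$. After shifting $\tilde S_k$, they are equal.

Taking $f=G_{H,j}$ gives two points that differ by $G_{H,j}$. This vector is parallel to no column of $A$, so $\tilde G_H$ has a column $\pm G_{H,j}$. The reverse statement holds by symmetry. After permuting and complementing hidden binary variables, $\tilde G_H=G_H$.

Finally, compare the unique $v$-maximal point of $\Sigma_d$ in the two models. This gives $\mu+G_Dd=\tilde\mu+\tilde G_Dd$ for all $d$. Thus $\tilde\mu=\mu$ and $\tilde G=G$.

**iv) The error laws.** Fix $k$ and let $v$ be adapted to $A_k$. In both models, the frozen law for $d$ is carried by the parallel lines
$$\Lambda(\xi,h)=\mu+G_Dd+G_Hh+\sum_{l\ne k}\xi_lA_l+\mathbb RA_k,\qquad\xi\in\prod_{l\ne k}\Xi_l.$$
Let $\xi^*$ be the unique maximizer of $\sum_{l\ne k}\xi_l\,(v\cdot A_l)$. The line $\Lambda(\xi^*,h)$ differs from $\Lambda(\xi,h')$ whenever $(\xi,h')\ne(\xi^*,h)$. For $h'=h$ this follows from maximality, and for $h'\ne h$ from Condition 2(b).

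Restrict (10) to $\Lambda(\xi^*,h)$, and parametrize the line by the coefficient $z$ of $A_k$. Writing $P_k$ for the law of $S_k$, we get for every $y=(d,h)$
$$\tilde p_y(\tilde\zeta(z))\,\tilde P_k(dz)=C\,p_y(\zeta(z))\,P_k(dz).\tag{12}$$
Here $C$ does not depend on $y$. The vector $\zeta(z)$ has $k$-th coordinate $z$ and other coordinates $\xi^*_l+i\theta^v_l$, and $\tilde\zeta(z)$ is defined likewise with $\tilde\theta^v$.

The identity $\sum_yp_y=1$ extends to these complex arguments by analytic continuation. Summing (12) over $y$ therefore gives $\tilde P_k=CP_k$. So $C=1$ and $\tilde P_k=P_k$.

This holds for every $k$. Hence $\tilde\rho_l=\rho_l$ for all $l$, and $\tilde\zeta=\zeta$. The functions $1/p_y(\zeta(z))$ and $1/\tilde p_y(\zeta(z))$ are entire in $z$. By (12) they agree on a real set of positive measure, so
$$1/p_y(\zeta(z))=1/\tilde p_y(\zeta(z))\quad\text{for all }y\text{ and }z.\tag{13}$$

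**v) The binary equations.** Write $\eta_j(\zeta(z),y)=W_{jk}z+\beta_j(y)$. By (4),
$$\frac1{p_y(\zeta(z))}=C_y\,e^{g(y)z}\prod_{j:\,W_{jk}\ne0}\Big(1+u_j(y)e^{-|W_{jk}|z}\Big),\tag{14}$$
where $C_y\ne0$ by Condition 1(b), and
$$g(y)=\sum_j\max\{0,(1-2y_j)W_{jk}\},\qquad u_j(y)=e^{-\mathrm{sgn}(W_{jk})\beta_j(y)}.$$
Letting $z\to+\infty$ in (13) shows that $\tilde g=g$ and $\tilde C_y=C_y$. Changing $y_j$ from $1$ to $0$ changes $g(y)$ by exactly $W_{jk}$. Since $k$ was arbitrary, $\tilde W=W$.

The products in (14) must now agree. Fix $y$ and cancel the factors with $u_j(y)=\tilde u_j(y)$. If any remain, let $j$ be the remaining index with the smallest $|W_{jk}|$, which is unique by Condition 2(a). As $z\to+\infty$, the difference of the remaining products is
$$\big(u_j(y)-\tilde u_j(y)+o(1)\big)e^{-|W_{jk}|z}.$$
This is non-zero for large $z$, a contradiction.

Thus $u_j(y)=\tilde u_j(y)$ whenever $W_{jk}\ne0$. Taking absolute values gives $\kappa_j+\Gamma_jy=\tilde\kappa_j+\tilde\Gamma_jy$ for all $y$. Every $j\notin J_0$ has $W_{jk}\ne0$ for some $k$, so all these equations agree. Dividing (13) by their factors gives $\tilde R=R$. ■

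Some ambiguity within $J_0$ is unavoidable, since an isolated edge between two binary variables can always be reversed. Theorem 7 shows that hiding these variables adds no further ambiguity beyond trivial changes: $R$ is identified as a function of all binary variables, including the hidden ones.

We next translate the theorem into causal statements. Say that a model has *no cancellation* if an entry of $K$ is non-zero whenever a corresponding linear path exists. This holds for almost all coefficients. The *support* of a variable is the set of non-zero rows in its column of $K$. Parts (b) and (c) below adapt the support arguments of Hoyer et al. (2008) and Salehkaleybar et al. (2020).

**Corollary 8** *Let $M$ and $\tilde M$ be as in Theorem 7, with the same observed law. Suppose that no edge of $M$ joins two members of $J_0$. Up to trivial changes, the following hold.*

*(a) The reduced forms coincide. Every intervention on binary variables, observed or hidden, gives the same law of $(X,Y)$ in both models.*

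*(b) If both models have no cancellation, they have the same ancestral relations among the observed variables and the hidden binary variables.*

*(c) If all hidden continuous variables are roots in both models, there are finitely many possibilities for the coefficient matrix $B=(b_{uu'})$ of $\tilde M$. Suppose also that both models have no cancellation, and that no hidden continuous variable of $M$ has the same support as an observed continuous variable. Then the DAGs and the coefficient matrices coincide.*

**Proof** (a) Fix the coordinates of $y$ outside $J_0$. Then $R$ is a product distribution on the coordinates in $J_0$, with the factors of $M$ as its marginals. The $j$-th factor of $\tilde R$ is the conditional law, under $\tilde R=R$, of $y_j$ given its predecessors in $J_0$ in a causal order of $\tilde M$. It therefore equals the $j$-th marginal. So $\tilde\eta_j=\eta_j$ also for $j\in J_0$. An intervention on binary variables only replaces their own equations in (3), which proves the claim.

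(b) Let $k$ be an observed continuous variable. If the support of a continuous variable $l$ contains $k$, it contains the support of $k$, by concatenation of linear paths. So the support of $k$ is the smallest support of an error column that contains $k$, and it is determined by the reduced form. The columns of binary variables are labelled, so their supports are also determined. Every directed path splits into linear paths at its binary vertices. The ancestral relation is thus the transitive closure of the relation given by these supports.

(c) There are finitely many ways to assign error columns to the observed continuous variables. Given an assignment, $A_{kk}=1$ fixes the scales of those columns. Split $A=(A_O,A_U)$ and $W=(W_O,W_U)$ into observed and hidden columns. Then
$$B_{OO}=I-A_O^{-1},\qquad B_{OU}=A_O^{-1}A_U,\qquad B_{OY}=A_O^{-1}G,$$
$$B_{YO}=W_OA_O^{-1},\qquad B_{YU}=W_U-B_{YO}A_U,\qquad B_{YY}=\Gamma-B_{YO}G.$$
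Under the additional hypotheses, (b) determines the support of each observed continuous variable. No other error column has that support: hidden ones are excluded by assumption, and observed ones by acyclicity. The assignment is therefore unique. ■

## 4. Estimation Method

The high-frequency limits are needed only in the proofs. An estimator can simply fit the observed law. We illustrate this with Laplace errors, the family used in the algorithm of Zeng et al. (2022), by a standard minimum-distance construction.

Let $\hat\Phi_d$ be the empirical version of $\Phi_d$ from $N$ independent observations. For a candidate model $\tilde M$, define
$$\mathcal L(\tilde M)^2=\sum_d\int\big|\hat\Phi_d(t)-\tilde\Phi_d(t)\big|^2e^{-|t|^2}dt.\tag{15}$$
Let $\mathcal K_r$ be the set of latent LiMs with centred Laplace errors and at most $r$ hidden variables such that:

- coefficients and intercepts lie in $[-r,r]$, and scales lie in $[1/r,r]$;
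- each footprint has length at least $1/r$, and any two span an area of at least $1/r$.

Each $\mathcal K_r$ is a finite union of compact parameter sets, one for each choice of hidden variables and causal order. The sets increase with $r$ and exhaust the restricted models with Laplace errors.

**Algorithm 1** Latent LiM estimation

```
Require: N observations of (X, D).
Ensure:  a latent LiM, including its hidden variables.
  for r = 1, ..., N do
      Find a global minimizer of Eq. (15) over K_r.
      if its loss L is at most N^(-1/4) then return it.
  end for
  return the last minimizer.
```

**Proposition 9** *Let the data come from a restricted latent LiM $M$ with Laplace errors that satisfies Condition 2. With probability tending to one, Algorithm 1 returns the correct numbers of hidden continuous and hidden binary variables. The distance from its output to the equivalence class of $M$ described in Theorem 7 tends to zero in probability.*

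**Proof** Let $M\in\mathcal K_{r_0}$. Since $\mathbb E\,\mathcal L(M)^2=O(1/N)$, we have $\mathcal L(M)\le N^{-1/4}$ with probability tending to one. On this event, and for $N\ge r_0$, the output lies in $\mathcal K_{r_0}$. Its observed law is then within $2N^{-1/4}$ of the true law in the metric used in (15).

This distance is continuous on the compact set $\mathcal K_{r_0}$ and vanishes exactly on the models equivalent to $M$. It is therefore bounded away from zero outside any neighbourhood of those models. By Theorem 7, it is also bounded away from zero on each piece of $\mathcal K_{r_0}$ with incorrect numbers of hidden variables. ■

We make no claim about the rate of convergence or the cost of the minimization.

## 5. Examples

We give three exact examples in place of simulations.

### 5.1. Many confounders and a hidden mediator

Observe only $D$, $X_1$ and $X_2$. Let $D$ cause a hidden binary variable $H$, and let both cause $X_1$ and $X_2$. Let hidden continuous roots $U_1,\dots,U_\ell$ each cause all four of $D,H,X_1,X_2$, where $\ell\ge1$ is arbitrary and unknown. There is no instrument, and the graph implies no conditional independence among the observed variables.

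Suppose that the errors have unknown laws satisfying Condition 1 with $\rho_k=0$. By Proposition 6, Corollary 8 applies for almost all coefficients. Among restricted models, the law of the three observed variables determines $\ell$, the existence of $H$, the direct effects of $D$, and its effects through $H$. Among restricted models with no cancellation whose hidden continuous variables are roots, it determines the entire weighted DAG, up to trivial changes.

### 5.2. One continuous child is not enough

Let $q(u)=e^{-|u|}/2$ and $0<b<1$. Let a hidden variable $U$ have density proportional to $q(u)\cosh(bu)$, and set
$$P(D=1\mid U)=\sigma(2bU),\qquad X=U+S,$$
where $S$ has density $q$ and is independent of $(U,D)$. The joint density of $(U,D)$ is proportional to $q(u)e^{(2d-1)bu}$. Hence that of $(X,D)$ is proportional to
$$f_d(x)=\int q(u)q(x-u)e^{(2d-1)bu}\,du.$$
The substitution $u\mapsto x-u$ gives $f_1(x)=e^{bx}f_0(x)$. Thus $P(D=1\mid X)=\sigma(bX)$, and pure confounding produces exactly the law of the fully observed LiM $X\to D$.

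In both models all errors have rational characteristic functions, so Condition 1 holds. The only hypothesis of Theorem 7 that fails is that $U$ and $S$ have parallel footprints.

### 5.3. Non-Gaussianity and the tail condition are not enough

Let $U_1,U_2,E_1,E_2$ be standard Laplace and $Z_1,Z_2$ standard normal, all independent. For $b\ne0$, let $D$ have the single parent $U_1$, with $P(D=1\mid U_1)=\sigma(bU_1)$, and set
$$X_1=U_1+U_2+bD+(E_1+\sqrt2Z_1),\qquad X_2=U_1-U_2+bD+(E_2+\sqrt2Z_2).$$
This is a latent LiM in which $D$ has effect $b$ on both continuous variables.

Now put
$$V_1=U_1+bD+(Z_1+Z_2)/\sqrt2,\qquad V_2=U_2+(Z_1-Z_2)/\sqrt2.$$
Then $(V_1,D)$, $V_2$, $E_1$ and $E_2$ are independent, and
$$X_1=V_1+V_2+E_1,\qquad X_2=V_1-V_2+E_2.$$
For the standard normal density $\phi$,
$$\sigma(bu)\,\phi(x-u-b)=e^{bx-b^2/2}\,\sigma(-bu)\,\phi(x-u).$$
Integrating against $q(u)$ gives $P(D=1\mid V_1)=\sigma(bV_1-b^2/2)$. So the same observed law comes from a latent LiM with hidden roots $V_1,V_2$, in which $D$ has no children.

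Both models have the footprints $(1,1)$, $(1,-1)$, $(1,0)$ and $(0,1)$. By dominated convergence, every error density is asymptotic to a positive multiple of $e^{-|x|}$ in each tail. All errors are thus non-Gaussian and satisfy the tail condition, but their Gaussian factors violate Condition 1. For continuous data, non-Gaussian errors and non-parallel columns identify the mixing matrix. For mixed data, they do not even determine whether $D$ is a cause.

## 6. Conclusions

We characterized observational equivalence for restricted linear mixed models with arbitrarily many hidden continuous and binary variables. Apart from an explicit ambiguity among binary variables without continuous parents, the reduced form is generically identifiable. It plays the role that the mixing matrix plays for continuous data, and it yields interventional distributions, ancestral relations and, under the conditions of Corollary 8(c), the whole graph.

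Three questions remain. First, we do not know whether Condition 1(b) is necessary, or exactly which error laws permit identification. Second, hidden variables with fewer than two continuous children are covered only by Theorem 4. Section 5.2 shows that some information is then lost, but not how much. Third, our results concern identifiability and consistency. Optimal rates and efficient algorithms are open, and we expect the rates to worsen as the number of hidden variables grows.
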